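# A Divergence Estimator that Makes Approximate Message Passing Converge for Every Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Message Passing (AMP) recovers compressed signals quickly when the measurement matrix is i.i.d. Gaussian, and it can diverge when the matrix is not. Its Onsager correction involves the divergence of the denoiser, which Skuratovs and Davies estimate as a root of a quadratic polynomial. When the roots turn complex near a fixed point, they fall back on the stationary point of the polynomial. We ask what such a fallback does to the dynamics. We show that its analogue for AMP, combined with a normalization of the residual, gives convergence from every starting point, for every matrix and every proximal denoiser. The only condition is that the underlying convex program has solutions and none of them fits the data exactly. The method needs no matrix norm, damping parameter, line search or additional execution of the denoiser. For Gaussian matrices and separable denoisers the stabilization costs nothing: the estimate stays accurate at all iterations, and the iterates converge, in large fixed dimension, at the linear rate predicted by State Evolution.

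## I. Introduction

We study the recovery of a signal $x\in\mathbb R^N$ from measurements

$$y=Ax+w,\tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known and $w$ is noise. AMP [2] alternates a linear step with a denoising step. For an i.i.d. Gaussian $A$, its errors in the Large System Limit (LSL) follow a State Evolution (SE) [3], [4]. This relies on the Onsager correction, whose coefficient is the normalized divergence of the denoiser. For a black-box denoiser the divergence is usually obtained by a Monte Carlo method [5], at the price of a second execution per iteration.

Skuratovs and Davies [1] showed that the second execution can be avoided. Their *algebraic estimator* uses differences of iterates, and their *polynomial estimator* finds the divergence as a root of an observable quadratic. They report that the roots can become complex close to a fixed point. In that case they substitute the stationary point of the quadratic, as an implementation detail that they do not analyze. Our question is: **what happens to a message passing algorithm whose divergence is estimated by the stationary point?**

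The answer concerns the best-known weakness of AMP, its instability for non-Gaussian matrices [6], [7]. Several remedies exist. Damping gives global convergence for quadratic penalties and local convergence for smooth strictly convex ones [7]. ADMM-GAMP converges for smooth strictly convex penalties, but contains an inner least-squares problem [8]. The result closest to ours is that of Ma, Kang, Silverstein and Baron [9]. They scale the step of AMP for the LASSO by a factor of at most $4/(\|A\|^2+2)$, prove local stability and leave global convergence open. Recent work on Vector AMP designs its damping from a linearization [10].

AMP is also a primal-dual method without extrapolation [7], and such methods need not converge even with small steps [11]. Generic primal-dual solvers do converge [12], some without knowing $\|A\|$ [13], [14], but they add extrapolation or averaging and so leave the AMP recursion.

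In this work we show that the stationary point stabilizes the AMP recursion once the residual is normalized. Theorem 1 gives global convergence for every matrix and every convex penalty, which may be non-smooth and non-separable. Theorems 2 and 3 show that on Gaussian matrices the same algorithm behaves as undamped AMP with an accurate Onsager correction for all time. For comparison, the finite-sample analyses [15], [16] cover a number of iterations that is limited by the dimension.

Some ingredients are borrowed. That orthogonal updates increase a norm, and thereby reduce an effective step, is known from weight normalization [17] and underlies WNGrad [18], a relative of AdaGrad [19]. The energy in Appendix A adapts the quadratic form conserved by alternating gradient steps in bilinear games [20]. Appendix B uses the conditioning technique of [3], [21], which was applied to the neighbourhood of a late AMP iterate in [22].

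### A. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\partial R$ for the subdifferential and $a_+=\max(a,0)$. The projection onto the orthogonal complement of a vector $z$ is $P_z^\perp$. Limits of random quantities are in probability, and *w.h.p.* means with probability tending to one as $N\to\infty$. Symbols introduced in an appendix are local to it.

## II. Background on AMP

### A. AMP with a proximal denoiser

Let $R:\mathbb R^N\to(-\infty,\infty]$ be closed, proper and convex. For $\theta>0$ define the denoiser

$$g(r;\theta)=\arg\min_s\ \tfrac12\|s-r\|^2+\theta R(s).$$

It is nonexpansive in $r$, as is $r-g(r;\theta)$. Its optimality condition gives

$$s=g(r;\theta)\iff s=g\big(s+\tfrac{\theta'}{\theta}(r-s);\ \theta'\big).\tag{2}$$

All algorithms in this work have the form

$$r_t=s_t+\gamma_t^{-1}A^Tz_t,\qquad s_{t+1}=g(r_t;\theta_t),\qquad z_{t+1}=e_{t+1}+b_tz_t,\tag{3}$$

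where $e_t=y-As_t$. We denote the increments by

$$d_t=s_{t+1}-s_t,\qquad p_t=z_{t+1}-z_t .$$

Standard AMP starts from $s_0=0$, $z_0=y$. It uses $\gamma_t=1$, the noise-level estimate $\theta_t=\|z_t\|$ and the Onsager coefficient $b_t=\frac1M\nabla\cdot g(r_t;\theta_t)$. A fixed point with $z\neq0$ and $b<1$ satisfies $A^Te/\|e\|\in\partial R(s)$, so it minimizes

$$F(s)=\|y-As\|+R(s).\tag{4}$$

For $R=\kappa\|\cdot\|_1/\sqrt M$ this is the usual soft-thresholding AMP, and (4) is the square-root LASSO [23].

### B. Error dynamics for Gaussian matrices

The following assumptions are used in Theorems 2 and 3 only.

**Assumption 1**: $N\to\infty$ and $M/N\to\delta\in(0,\infty)$. The entries of $A$ are i.i.d. $\mathcal N(0,1/M)$, those of $w$ are i.i.d. $\mathcal N(0,v_w)$ with $v_w>0$, and those of $x$ are i.i.d. copies of a square-integrable $X$. The three are independent.

**Assumption 2**: $R(s)=M^{-1/2}\sum_i\phi(s_i)$, so that $g(\cdot\,;\tau\sqrt M)$ applies the proximal map $g_\tau$ of $\tau\phi$ to each entry. Each $g_\tau$ is non-constant, and continuously differentiable outside a finite set.

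Define a centered Gaussian sequence $(H_t)$, independent of $X$ and with covariance $\Gamma$, by

$$Q_0=-X,\qquad Q_{t+1}=g_{\tau_t}(X+H_t)-X,\qquad \Gamma_{kl}=v_w+\delta^{-1}\mathbb E[Q_kQ_l],\qquad \tau_t^2=\Gamma_{tt}.$$

Put $\beta_t=\delta^{-1}\mathbb E\,g_{\tau_t}'(X+H_t)$. *Ideal AMP* is (3) with $s_0=0$, $z_0=y$, $\gamma_t=1$, $\theta_t=\tau_t\sqrt M$ and $b_t=\beta_t$. We mark its iterates with a circle and set $q_t=s_t^\circ-x$ and $h_t=r_t^\circ-x$.

The SE theorem [3], [4] states that, for fixed $T$, the empirical law of the rows of $(x,h_0,\dots,h_T)$ converges in quadratic Wasserstein distance to the law of $(X,H_0,\dots,H_T)$, and that

$$\tfrac1M (z_k^\circ)^Tz_l^\circ\to\Gamma_{kl},\qquad \tfrac1Mq_k^Tq_l\to\Gamma_{kl}-v_w,\qquad \tfrac1M w^Tz_k^\circ\to v_w.\tag{5}$$

**Assumption 3**: The sequence $\tau_t$ is non-increasing, and its limit $\tau$ satisfies $\beta:=\delta^{-1}\mathbb E\,g_\tau'(X+\tau Z)<1$, where $Z\sim\mathcal N(0,1)$ is independent of $X$.

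The first part is the progress assumption made in [1]. By Stein's lemma and (2), $\beta_t\to\beta$. With $g_\tau$ and $g_\tau'$ evaluated at $X+\tau Z$, define

$$\chi=\frac{\mathbb E[(g_\tau')^2]}{\delta},\qquad \mu=\frac{\mathbb E[g_\tau'\cdot(g_\tau-X)^2]}{\delta\tau^2},\qquad \rho_0=\max(\sqrt\chi,\mu).\tag{6}$$

Since $0\le g_\tau'\le1$, we have $\chi\le\beta$ and $\mu\le1-v_w/\tau^2$, so $\rho_0<1$. At the fixed point of SE, $\mu$ is the slope of the variance recursion and $\chi$ is the slope of the correlation recursion. Thus $\rho_0$ is the rate that SE predicts for ideal AMP.

## III. Stabilizing AMP through the divergence estimator

### A. Intuition

By (5), ideal AMP satisfies $\|p_t\|^2=\|d_t\|^2+o(M)$. The Onsager coefficient should therefore be a root of

$$E_t(b)=\|e_{t+1}+(b-1)z_t\|^2-\|d_t\|^2 .\tag{7}$$

This is not the polynomial of [1], but it combines the two ideas of that work. It equates two estimates of one energy, and it takes differences to eliminate the unknowns, here both $x$ and $v_w$. Its stationary point is

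$$\bar b_t=1-\frac{z_t^Te_{t+1}}{\|z_t\|^2}.\tag{8}$$

The stationary point of [1] makes $r_{t+1}-r_t$ orthogonal to $r_t$ when the linear step is the matched filter. In the same way, (8) makes $p_t$ orthogonal to $z_t$, and hence

$$\|z_{t+1}\|^2=\|z_t\|^2+\|p_t\|^2\tag{9}$$

for every matrix. So $\|z_t\|^2$ accumulates all past motion of the algorithm.

Suppose now that $z_t$ is normalized before it is back-projected, so that $\gamma_t$ is proportional to $\|z_t\|$. An algorithm that is already converging leaves $\gamma_t$ almost unchanged. An algorithm that oscillates increases $\gamma_t$. What has to be proved is that this increase always stops the oscillation.

### B. The stationary-point iteration

Rule (8) needs one amendment, because for $M=1$ it can never change the sign of $z_t$. We clip the estimate at $1$, the largest value compatible with a minimizer of (4).

**Algorithm 1.** Choose $\theta>0$, $s_0$ and $z_0\ne0$, and set $\omega_0=\|z_0\|$. Run (3) with $\theta_t=\theta$, $\gamma_t=\omega_t/\theta$ and the following updates.

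- *Regular step.* If $\|z_t\|=\omega_t$ and $\bar b_t\le1$, set $b_t=\bar b_t$ and $\omega_{t+1}=\|z_{t+1}\|$.
- *Clipped step.* Otherwise set $b_t=1$ and $\omega_{t+1}=\max\{\|z_{t+1}\|,\ (\omega_t^2+\theta^2)^{1/2}\}$.

Each iteration uses one execution of the denoiser, one product with $A$, one product with $A^T$ and a few inner products.

**Theorem 1.** *Let $A$ and $y$ be arbitrary, and let $R$ be closed, proper and convex. Suppose that $F$ has a minimizer and that no minimizer satisfies $As=y$. Then, for every $\theta>0$ and every starting point, Algorithm 1 has the following properties.*

*(a) Only finitely many steps are clipped, and $\gamma_t$ increases to a finite limit.*

*(b) $s_t$ converges to a minimizer of $F$, $z_t$ converges, and $b_t$ converges to a limit below $1$.*

*(c) $\sum_{t\ge1}\big(F(s_t)-\min F\big)<\infty$. In particular, the best of the first $t$ iterates has objective error $o(1/t)$.*

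*Proof.* See Appendix A. ∎

The condition $As\neq y$ can always be enforced by appending a zero row to $A$ and an entry $\epsilon>0$ to $y$. This changes $F$ by at most $\epsilon$. For a coercive $R$ the algorithm then converges to an $\epsilon$-minimizer of (4), with no condition on $(A,y)$.

Both the estimator and the normalization are needed. Take $N=1$, $M=2$, $R=0$, $A=(\Lambda,0)^T$ and $y=(0,1)^T$. The fixed points of (3) are $s=0$, $z=(0,1/(1-b))^T$. The linearization in $s$ and the first entry of $z$ has characteristic polynomial

$$\lambda^2-(1+b-\Lambda^2/\gamma)\lambda+b .$$

It has a root outside the unit circle if $b>1$ or if $\Lambda^2/\gamma>2(1+b)$. Without normalization $\gamma=1$, and every fixed point is unstable once $\Lambda>2$. With normalization and the *exact* divergence we get $b=1/2$ and $\gamma=2/\theta$, which is unstable once $\theta\Lambda^2>6$. Algorithm 1 converges for all $\Lambda$ and $\theta$.

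### C. Root identification and the complete algorithm

Far from a fixed point the two roots of (7) are distinct, and the stationary point is a biased estimate. In the first iterations we therefore use the smaller root, or the stationary point if the roots are complex:

$$\tilde b_t=\bar b_t-\frac{\big(\|d_t\|^2-\|P^\perp_{z_t}e_{t+1}\|^2\big)_+^{1/2}}{\|z_t\|}.\tag{10}$$

**Algorithm 2.** Start from $s_0=0$, $z_0=y\neq0$. Run $T$ iterations of standard AMP with $b_t=\tilde b_t$, using $\bar b_t$ instead if $\tilde b_t$ would give $z_{t+1}=0$. Then continue with Algorithm 1 from $(s_T,z_T)$, with $\theta=\|z_T\|$.

The second stage begins with $\gamma_T=1$. Since Theorem 1 allows any starting point, it applies to Algorithm 2 for every $T$. For Gaussian matrices the smaller root is the correct one.

**Theorem 2.** *Under Assumptions 1–3 and for fixed $T$, Algorithm 2 satisfies $b_t\to\beta_t$ for all $t<T$. The vectors $z_0,\dots,z_T$ and $s_0,\dots,s_{T+1}$ are within $o(\sqrt N)$ of those of ideal AMP.*

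*Proof.* Suppose that $(s_t,z_t)$ is within $o(\sqrt N)$ of $(s_t^\circ,z_t^\circ)$, for some $t\le T$. Then $\|z_t\|/\sqrt M\to\tau_t$. Since $\|A\|$ is bounded w.h.p., nonexpansiveness and (2) give $\|s_{t+1}-s_{t+1}^\circ\|=o(\sqrt N)$. For ideal AMP,

$$e^\circ_{t+1}+(b-1)z_t^\circ=(z_{t+1}^\circ-z_t^\circ)+(b-\beta_t)z_t^\circ .$$

By (5), the coefficients of $E_t(b)/M$ therefore converge to those of

$$\Gamma_{tt}(b-\beta_t)^2-2(\Gamma_{tt}-\Gamma_{t,t+1})(b-\beta_t).$$

The roots of this polynomial are $\beta_t$ and $\beta_t+2(1-\Gamma_{t,t+1}/\Gamma_{tt})$. As $\Gamma_{t,t+1}\le\tau_t\tau_{t+1}\le\Gamma_{tt}$, the smaller one is $\beta_t$. Formula (10) is continuous in the coefficients, so $\tilde b_t\to\beta_t$. For $t<T$ this gives $\|z_{t+1}-z^\circ_{t+1}\|=o(\sqrt N)$ and completes the induction. ∎

The proof uses separability only through (5), which is also available for non-separable denoisers [4].

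### D. The cost of stabilization for Gaussian matrices

One can always stop AMP and hand its output to a convergent solver. The next theorem says that, on a Gaussian matrix, the second stage of Algorithm 2 is still undamped AMP.

**Theorem 3.** *Let Assumptions 1–3 hold, and fix $\rho\in(\rho_0,1)$ and $\epsilon>0$. For every sufficiently large fixed $T$, w.h.p. Algorithm 2 makes no clipped step and converges to a minimizer $s_\infty$ of $F$, and simultaneously for all $t\ge T$,*

$$|b_t-\beta|\le\epsilon,\qquad 1\le\gamma_t\le1+\epsilon,\qquad \|r_t-r_T\|\le\epsilon\sqrt N,\qquad \|s_t-s_\infty\|\le\epsilon\rho^{\,t-T}\sqrt N .$$

*Proof.* See Appendix B. ∎

Together with Theorem 2, the third inequality shows that the Gaussian model of the denoiser's input remains accurate at every iteration. At the subsampling factor $\delta=0.05$ used in [1] we have $\|A\|^2\approx30$, so the rule of [9] reduces the step by a factor of about $8$. Algorithm 2 reduces it by a factor of at most $1+\epsilon$.

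## IV. Conclusions

The stationary point of a divergence polynomial was introduced in [1] to cope with complex roots. We have shown that in AMP it also acts as a step-size controller. With a normalized residual it gives convergence for every matrix, including cases where the exact divergence makes the fixed point unstable. On Gaussian matrices it keeps the accuracy and the rate of AMP.

Our results are analytical and have three limitations. Theorem 1 needs a proximal denoiser, so it does not cover BM3D. It gives no explicit bound on the limit of $\gamma_t$ or on the sum in (c). Theorem 3 is proved for separable denoisers only. It would also be interesting to know whether the same mechanism stabilizes Orthogonal and Vector AMP.

## Appendix A

Here we prove Theorem 1. Dividing $s_t,z_t,\omega_t,y$ by $\theta$ and replacing $R$ by $R(\theta\,\cdot)/\theta$, we may assume $\theta=1$. Put $\Lambda=\|A\|$ and $n_t=z_t/\omega_t$. Then $\|n_t\|\le1$, and $\omega_t$ is non-decreasing.

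Fix a minimizer $s_*$. Let $e_*=y-As_*\neq0$ and $n_*=e_*/\|e_*\|$, so that $A^Tn_*\in\partial R(s_*)$. The function

$$D(s)=R(s)-R(s_*)-n_*^TA(s-s_*)$$

is convex and non-negative, and $D(s_*)=0$. Define

$$\xi_t=s_t-s_*,\qquad \eta_t=n_t-n_*,\qquad D_t=D(s_t),$$

$$a_t=1-n_t^Tn_*,\qquad k_t=1-n_t^Tn_{t+1},\qquad c_t=\omega_{t+1}-b_t\omega_t .$$

We have $a_t,k_t\in[0,2]$, $c_t\ge0$ and

$$\|\eta_t\|^2\le2a_t,\qquad k_t\le2(a_t+a_{t+1}).\tag{11}$$

For the second inequality, extend $n_t$ and $n_{t+1}$ to unit vectors using two different new coordinates. Then $2k_t$, $2a_t$ and $2a_{t+1}$ are the squared sides of a triangle.

### Step 1: an energy inequality

The optimality condition of the denoiser reads

$$v_{t+1}:=A^T\eta_t-d_t\in\partial D(s_{t+1}).$$

Let $t\ge1$ and $m_t=(v_{t+1}-v_t)^Td_t\ge0$. Convexity gives

$$v_{t+1}^T\xi_{t+1}\ge D_{t+1},\qquad v_t^Td_t\le D_{t+1}-D_t\le v_{t+1}^Td_t .\tag{12}$$

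Hence $v_{t+1}^T(\xi_t+\xi_{t+1})=2v_{t+1}^T\xi_{t+1}-v_t^Td_t-m_t\ge D_t+D_{t+1}-m_t$. Since $\|\xi_{t+1}\|^2-\|\xi_t\|^2=d_t^T(\xi_t+\xi_{t+1})$, we obtain

$$\|\xi_{t+1}\|^2-\|\xi_t\|^2\le\eta_t^TA(\xi_t+\xi_{t+1})-D_t+m_t.\tag{13}$$

Direct expansion shows that $n_j^T(\eta_t+\eta_{t+1})=\|\eta_j\|^2-k_t$ for $j=t$ and $j=t+1$. Also $A\xi_{t+1}=e_*-e_{t+1}$ and $e_{t+1}=\omega_{t+1}n_{t+1}-b_t\omega_tn_t$. Therefore

$$(\eta_t+\eta_{t+1})^TA\xi_{t+1}=-\|e_*\|(a_t+a_{t+1})-\omega_{t+1}\|\eta_{t+1}\|^2+b_t\omega_t\|\eta_t\|^2+c_tk_t.\tag{14}$$

Define the energy $W_t=\|\xi_t\|^2+\eta_t^TA\xi_t+\omega_t\|\eta_t\|^2$. From (13), (14) and $b_t\le1$,

$$W_{t+1}-W_t+D_t+\|e_*\|a_t\le m_t+c_tk_t.\tag{15}$$

We record two further consequences of the definition of $v_{t+1}$. The last inequality in (12) gives $\|d_t\|^2\le\eta_t^TAd_t+D_t-D_{t+1}$, so by (11)

$$\|d_t\|^2\le2\Lambda^2a_t+2(D_t-D_{t+1}).\tag{16}$$

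Also $m_t=(n_t-n_{t-1})^TAd_t-(d_t-d_{t-1})^Td_t$, so

$$m_t\le\Lambda\|n_t-n_{t-1}\|\,\|d_t\|+\tfrac12\|d_{t-1}\|^2-\tfrac12\|d_t\|^2.\tag{17}$$

### Step 2: the right side of (15) is of lower order

In Steps 2 and 3, sums run over $1\le t\le K$. Consider the non-decreasing sequence

$$S_K=1+\max_{t\le K+1}\|\xi_t\|^2+\sum\Big(\frac{\|p_t\|^2}{\omega_{t+1}}+\|d_t\|^2+a_t+D_t\Big).$$

We will show that it is bounded. **Suppose instead that $S_K\to\infty$.** Note that $\max_{t\le K+1}\|e_t\|=O(\sqrt{S_K})$.

Call a clipped step *inner* if $\|z_{t+1}\|<\omega_{t+1}$ and *landing* otherwise. In a clipped step, $p_t=e_{t+1}$ and $c_t=\omega_{t+1}-\omega_t$. In an inner step, $c_t\le\min\{1,1/(2\omega_t)\}$. In a regular or landing step, $\omega_{t+1}-\omega_t\le\|p_t\|$. Each clipped step increases $\omega_t^2$ by at least one, so $\omega_t^{-3}$ is summable over the clipped steps.

*(i) The terms $m_t$.* If $\omega_t\to\infty$, then $\sum\|p_t\|^2/\omega_{t+1}^2=o(S_K)$ by the definition of $S_K$. If $\omega_t$ is bounded, only finitely many steps are clipped, and the same sum is bounded by (9). Moreover,

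$$n_{t+1}-n_t=\frac{p_t-(\omega_{t+1}-\omega_t)n_t}{\omega_{t+1}}=\frac{p_t-(\omega_{t+1}-\omega_t)n_{t+1}}{\omega_t}.\tag{18}$$

With the above bounds on $\omega_{t+1}-\omega_t$, and then (17) and the Cauchy–Schwarz inequality, we get in both cases

$$\sum\frac{\|p_t\|^2}{\omega_{t+1}^2}=o(S_K),\qquad \sum\|n_{t+1}-n_t\|^2=o(S_K),\qquad \sum m_t=o(S_K).\tag{19}$$

*(ii) Landing speeds.* Put $l_t=n_{t+1}^Tp_t$ in a landing step and $l_t=0$ in all other steps. In a landing step, $l_t=c_t+\omega_tk_t\ge c_t>0$. We claim that

$$\sum l_t^2/\omega_{t+1}=o(S_K).\tag{20}$$

Let $\mathcal C_t$ be the ray $\{\lambda z_t:\lambda\ge0\}$ if $\|z_t\|=\omega_t$, and $\{0\}$ otherwise. Let $f_t=\operatorname{dist}(e_t,\mathcal C_t)$. In every step,

$$\|p_t\|=\operatorname{dist}(e_{t+1},\mathcal C_t)\le f_t+\Lambda\|d_t\| ,$$

and hence $\|p_t\|^2-f_t^2\le2\|p_t\|(\|p_t\|-f_t)\le2\Lambda\|p_t\|\|d_t\|$.

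In a clipped step, $f_{t+1}^2=\|p_t\|^2-l_t^2$. In a regular step, $e_{t+1}=z_{t+1}-b_tz_t$ has a non-negative inner product with $z_{t+1}$, so

$$f_{t+1}=|b_t|\,\|P^\perp_{z_{t+1}}z_t\|=|b_t|\,\omega_t\|p_t\|/\omega_{t+1}.$$

Here $b_t\omega_t=\omega_t-n_t^Te_{t+1}$ with $n_t^Te_{t+1}\ge0$, so $b_t^2\omega_t^2\le\omega_t^2+\|e_{t+1}\|^2$. Altogether,

$$\frac{l_t^2}{\omega_{t+1}}\le\frac{f_t^2}{\omega_t}-\frac{f_{t+1}^2}{\omega_{t+1}}+2\Lambda\|d_t\|\frac{\|p_t\|}{\omega_{t+1}}+\mathbf 1_{\rm regular}\,\|e_{t+1}\|^2\frac{\|p_t\|^2}{\omega_{t+1}^3}.$$

The first two terms telescope. The third sums to $o(S_K)$ by (19). In the fourth, (9) gives $\|p_t\|^2/\omega_{t+1}^3\le2(\omega_t^{-1}-\omega_{t+1}^{-1})$, which is summable. Since $\|e_{t+1}\|^2=O(S_t)$, dominated convergence shows that the fourth term also sums to $o(S_K)$. This proves (20).

*(iii) The terms $c_tk_t$.* We treat the three kinds of step in turn.

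In a regular step, $k_t=(\omega_{t+1}-\omega_t)/\omega_{t+1}$ and $c_t=\omega_{t+1}-\omega_t+n_t^Te_{t+1}\le2\|e_{t+1}\|$. By (9), $\omega_{t+1}-\omega_t\le\|p_t\|^2/\omega_{t+1}$, so the regular increments of $\omega_t$ add up to at most $S_K$. The regular $k_t$ therefore add up to at most $\log(1+S_K/\omega_0)$, and these steps contribute $O(\sqrt{S_K}\log S_K)$.

In an inner step, $c_tk_t\le(a_t+a_{t+1})/\omega_t$ by (11). Either there are finitely many such steps or $\omega_t\to\infty$, so they contribute $o(S_K)$.

In a landing step, $\omega_{t+1}k_t=l_t-c_t+c_tk_t\le2l_t$. Hence $c_tk_t\le2l_t^2/\omega_{t+1}$, and (20) applies. We conclude that

$$\sum c_tk_t=o(S_K).\tag{21}$$

### Step 3: the contradiction

Sum (15) up to any time not exceeding $K$. Using (19), (21) and $W_t\ge\|\xi_t\|^2-2\Lambda\|\xi_t\|$, and then (16), we obtain

$$\max_{t\le K+1}\|\xi_t\|^2+\sum\big(a_t+D_t+\|d_t\|^2\big)=o(S_K).\tag{22}$$

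It remains to bound $\sum\|p_t\|^2/\omega_{t+1}$. Summation by parts, (11) and (22) give

$$\sum(n_{t+1}-n_t)^Te_{t+1}=\eta_{K+1}^Te_{K+1}-\eta_1^Te_1+\sum\eta_t^TAd_t=o(S_K).$$

By (18), the summand on the left is bounded below as follows.

- In a regular step it equals $\|p_t\|^2/\omega_{t+1}-k_t\,n_t^Te_{t+1}$, which is at least $\|p_t\|^2/\omega_{t+1}-c_tk_t$.
- In a landing step it equals $(\|p_t\|^2-c_tl_t)/\omega_t$, which is at least $(\|p_t\|^2-l_t^2)/\omega_{t+1}$.
- In an inner step it is at least $(\|p_t\|^2-c_t\|p_t\|)/\omega_t\ge\|p_t\|^2/(2\omega_{t+1})-\omega_t^{-3}$.

By (20) and (21), $\sum\|p_t\|^2/\omega_{t+1}=o(S_K)$. Together with (22) this says $S_K=o(S_K)$, which is impossible. Hence $S_K$ is bounded.

### Step 4: convergence

It follows that $s_t$ and $e_t$ are bounded, that $\sum_t(a_t+D_t+\|d_t\|^2)<\infty$ and that $n_t\to n_*$. By the definition of $D$,

$$F(s_t)-\min F=D_t+\|e_t\|-n_*^Te_t.\tag{23}$$

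If $e_t\to0$ along a subsequence, then by (23) and lower semicontinuity some cluster point of $s_t$ is a minimizer with $As=y$. This is excluded, so $\liminf\|e_t\|>0$.

The regular increments of $\omega_t$ have a finite sum, and each clipped increment is at most $\max\{1,\sup_t\|e_t\|\}$. So $\omega_{t+1}=O(j)$ at the $j$-th clipped step. For large $j$ that step contributes $\|e_{t+1}\|^2/\omega_{t+1}\ge\mathrm{const}/j$ to $S_K$. The harmonic series diverges, so only finitely many steps are clipped. Thus $\omega_t$ has a finite limit $\omega_\infty$, which proves (a), and $\sum_t\|p_t\|^2<\infty$.

For large $t$ we have $\|n_t\|=1$ and $e_{t+1}=p_t+(n_t^Te_{t+1})n_t$ with $n_t^Te_{t+1}\ge0$. Therefore

$$\|e_{t+1}\|-n_*^Te_{t+1}=\tfrac12\|e_{t+1}\|\,\Big\|\frac{e_{t+1}}{\|e_{t+1}\|}-n_*\Big\|^2=O(\|p_t\|^2+a_t),$$

and (23) gives (c).

By (c), every cluster point of $s_t$ is a minimizer. Since $s_*$ was arbitrary, we may take it to be a cluster point. The right side of (15) is now summable, by (17), (18) and the formula for $k_t$ in regular steps. As $W_t$ is bounded below, it converges. Since $W_t-\|\xi_t\|^2\to0$, the sequence $\|\xi_t\|$ converges too, and its limit must be zero. Finally, $z_t\to\omega_\infty n_*$ and $b_t\to1-\|e_*\|/\omega_\infty<1$. This proves (b). ∎

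## Appendix B

### Preliminary Lemmas

Assumptions 1–3 are in force throughout. Let $\Delta_t^2=\mathbb E(H_{t+1}-H_t)^2=\delta^{-1}\mathbb E(Q_{t+1}-Q_t)^2$.

**Lemma 1.** *Each matrix $(\Gamma_{kl})_{k,l\le t}$ is nonsingular, and $\Delta_t\to0$.*

*Proof.* We have $\Gamma_{00}>0$. Suppose that the matrix is nonsingular up to index $t$. Then $H_t$ is a non-degenerate Gaussian given $(X,H_0,\dots,H_{t-1})$, and these variables determine $Q_0,\dots,Q_t$. Since $g_{\tau_t}$ is continuous and non-constant, $Q_{t+1}$ is not in the span of $Q_0,\dots,Q_t$. A null vector of the next matrix therefore has last entry zero, and so it vanishes.

For jointly Gaussian centered $H,H'$ of equal variance and a Lipschitz $f$,

$$\mathbb E(f(H)-f(H'))^2\le\mathbb Ef'(H)^2\ \mathbb E(H-H')^2 .$$

This follows from the Hermite expansion of $f$ and the inequality $1-c^k\le k(1-c)$ for $|c|\le1$. By (2), $Q_{t+1}$ differs from $g_\tau(X+\tau H_t/\tau_t)-X$ by $o(1)$ in $L^2$ as $t\to\infty$. Applying the displayed inequality conditionally on $X$ gives $\Delta_{t+1}\le\sqrt\chi\,\Delta_t+o(1)$, and $\chi<1$. ∎

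The next lemma replaces a Gaussian matrix by an operator with exact algebraic relations. Let $n=M+N+1$, and split $\{1,\dots,n\}$ into blocks of sizes $M$ and $N+1$. Let $\ell_{ij}$, $1\le i,j\le n$, be the creation operators on the full Fock space over $\mathbb C^{n^2}$. They are isometries with mutually orthogonal ranges. With $i$ in the first block and $j$ in the second, define the $M\times(N+1)$ and $(N+1)\times M$ operator matrices

$$(\mathsf a_0)_{ij}=\ell_{ij}/\sqrt M,\qquad(\mathsf c_0)_{ji}=\ell_{ji}/\sqrt M .$$

For scalar matrices $D$ of the appropriate sizes,

$$\mathsf a_0^*D\,\mathsf a_0=\tfrac1M\operatorname{Tr}(D)\,I,\qquad \mathsf c_0^*D\,\mathsf c_0=\tfrac1M\operatorname{Tr}(D)\,I.\tag{24}$$

**Lemma 2.** *Let $G$ be $M\times(N+1)$ with i.i.d. $\mathcal N(0,1/M)$ entries. Let $P$ be a fixed polynomial in $G$, $G^T$ and finitely many deterministic matrices of norm at most $C$, all viewed as acting on $\mathbb C^n$. Obtain $\mathsf P$ by replacing $G$ with $\mathsf a_0+\mathsf c_0^*$. For every $\epsilon>0$ there is $c=c(P,C,\delta,\epsilon)>0$ such that, for large $N$ and uniformly in the deterministic matrices,*

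$$\Pr\big(\|P\|>\|\mathsf P\|+\epsilon\big)\le e^{-cN}.$$

*Proof.* We use the strong asymptotic freeness theorem of Fan, Sun and Wang [24, Section 4.2]. Consider a fixed self-adjoint polynomial in an $n\times n$ GOE matrix and deterministic matrices of bounded norm. The theorem states that, almost surely for large $n$, its spectrum lies in any prescribed neighbourhood of the spectrum obtained by replacing the GOE matrix with a semicircular element free from the deterministic matrices.

With $\ell=n^{-1/2}(\ell_{ij})$, the operator $\ell+\ell^*$ is such an element for the normalized trace combined with the vacuum state [25]. Norms on Fock space dominate those in the faithful representation of this state. The matrix $G$ is distributed as $\sqrt{n/M}$ times an off-diagonal block of the GOE matrix, and the same multiple of that block of $\ell+\ell^*$ is $\mathsf a_0+\mathsf c_0^*$.

Apply the theorem to $P^*P$. The sequence of deterministic matrices is arbitrary, so $\Pr(\|P\|>\|\mathsf P\|+\epsilon/2)\to0$ uniformly in them. On the set $\|G\|\le2+\delta^{-1/2}$, whose complement is exponentially unlikely, $\|P\|$ is Lipschitz in $G$ with a constant depending only on $P$, $C$ and $\delta$. Gaussian concentration for a Lipschitz extension finishes the proof. ∎

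Now fix $T$ and put

$$\Pi=P^\perp_{z_T^\circ},\qquad r_*=x+\tau h_T/\tau_T,\qquad J_*=\operatorname{diag}g_\tau'(r_*),$$

with $g'_\tau=0$ where it is undefined. Let $\mathcal J_\nu$ be the set of diagonal matrices with entries in $[0,1]$ that differ from $J_*$ by more than $\nu$ in at most $\nu N$ places. Define the linear map $L(J):(d,p)\mapsto(d',p')$ by

$$d'=J(d+A^T\Pi p),\qquad p'=\Pi(\beta p-Ad').\tag{25}$$

**Lemma 3.** *Let $\rho\in(\rho_0,1)$. There are $K$ and $\nu>0$ such that, for every sufficiently large fixed $T$, w.h.p.*

$$\|L(J_K)\cdots L(J_1)\|\le\rho^K/2\qquad\text{for all }J_1,\dots,J_K\in\mathcal J_\nu .$$

*Proof.* *Conditioning.* Let $\bar A=[A,\ w/\sqrt{Mv_w}]$, which has i.i.d. $\mathcal N(0,1/M)$ entries, and let $\bar q_t=(q_t,-\sqrt{Mv_w})$. With $z^\circ_{-1}=0$, ideal AMP satisfies

$$\bar A\bar q_t=\beta_{t-1}z_{t-1}^\circ-z_t^\circ,\qquad \bar h_t:=\bar q_t+\bar A^Tz_t^\circ=\big(h_t,\ o(\sqrt M)\big).$$

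We extend each $J$ by a zero diagonal entry. It suffices to prove the bound with $\bar A$ in place of $A$.

Let $P_1$ project onto the orthogonal complement of $z^\circ_0,\dots,z^\circ_T$, and $P_2$ onto that of $\bar q_0,\dots,\bar q_T$. The first identity above gives $P_1\bar A=P_1\bar AP_2$. Condition on the history, namely $x$ and the products $\bar A\bar q_t$, $\bar A^Tz^\circ_t$ for $t\le T$. Each of these products is applied to a vector determined by the earlier ones. So, as in [3], [21], we can write $P_1\bar AP_2=P_1GP_2$, where $G$ is a copy of $\bar A$ independent of the history.

By Lemma 1 there is a deterministic $(T+1)\times T$ matrix $B$ such that $(H_0,\dots,H_T)B$ is standard Gaussian and independent of $H_T$. Put $\hat q=\bar q_T/\|\bar q_T\|$ and

$$\mathbf Z=\frac{[z^\circ_0,\dots,z^\circ_T]B}{\sqrt M},\qquad\mathbf Q=\frac{[\bar q_0,\dots,\bar q_T]B}{\sqrt M},\qquad\mathbf H=\frac{[\bar h_0,\dots,\bar h_T]B}{\sqrt M}.$$

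By (5), up to $o(1)$ in operator norm, $\mathbf Z$ and $\mathbf Q$ have orthonormal columns and

$$\Pi=P_1+\mathbf Z\mathbf Z^T,\qquad I-\hat q\hat q^T=P_2+\mathbf Q\mathbf Q^T .$$

Consequently,

$$\Pi\bar A=(\Pi-P_1)\bar A+P_1GP_2,\qquad(\Pi-P_1)\bar A=\mathbf Z(\mathbf H-\mathbf Q)^T+o(1).\tag{26}$$

The matrix $(\Pi-P_1)\bar A$ is determined by the history, and w.h.p. its norm is at most $2+\delta^{-1/2}$.

*Moment identities.* Write $U\approx V$ if $\|U-V\|\le\varepsilon(\nu,T)+o(1)$ uniformly over $J\in\mathcal J_\nu$, where $\varepsilon(\nu,T)\to0$ as $\nu\to0$ and $T\to\infty$ jointly. We claim that

$$\begin{gathered}\tfrac1M\operatorname{Tr}J\approx\beta,\qquad\tfrac1M\operatorname{Tr}J^2\approx\chi,\qquad\hat q^TJ\hat q\approx\mu,\\ \mathbf H^TJ\mathbf H\approx\beta I,\qquad\mathbf H^TJ^2\mathbf H\approx\chi I,\qquad\mathbf H^TJ\hat q\approx0 .\end{gathered}\tag{27}$$

By Lemma 1, $\hat q\approx\tilde q:=(g_\tau(r_*)-x,\,-\sqrt{Mv_w})/(\tau\sqrt M)$. For $J=J_*$ and $\tilde q$ in place of $\hat q$, the relations are exact limits by SE. Indeed, the limiting rows of $\sqrt M\,\mathbf H$ are standard Gaussian and independent of $(X,H_T)$, and $g'_\tau$ is bounded and continuous almost everywhere.

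For general $J\in\mathcal J_\nu$, we have $\|\mathbf H\|\to\delta^{-1/2}$, $(J-J_*)\tilde q\approx0$ and $(J-J_*)\mathbf H\approx0$. To see the last two statements, note that the entries of $\sqrt M\,\mathbf Ha$ have empirical law converging to $\mathcal N(0,1)$ in quadratic Wasserstein distance, uniformly over unit vectors $a$. Similarly, the first $N$ entries of $\sqrt M\tilde q$ have a square-integrable limit law that does not depend on $T$. The squared mass on any $\nu N$ of these coordinates is therefore small, independently of $T$. This proves (27).

*The operator model.* Replace $G$ by $\mathsf a_0+\mathsf c_0^*$. By (26), $\Pi\bar A$ becomes $\mathsf a+\mathsf c^*+o(1)$, where

$$\mathsf a=-\mathbf Z\mathbf Q^T+P_1\mathsf a_0P_2,\qquad\mathsf c=\mathbf H\mathbf Z^T+P_2\mathsf c_0P_1 .$$

By (24), $\|D\mathsf c_0\|=o(1)$ whenever $D$ has bounded rank and norm. Thus (24) and (27) give

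$$\mathsf a^*\mathsf a\approx I-\hat q\hat q^T,\qquad\mathsf c^*J\mathsf c\approx\beta\Pi,\qquad\mathsf c^*J^2\mathsf c\approx\chi\Pi,\qquad\mathsf c^*J\hat q\approx0.\tag{28}$$

The map (25) depends on $p$ only through $\Pi p$, so assume $p=\Pi p$. Introduce $m=p+\mathsf ad$ and $\sigma=\hat q^Td$. Viewing both sides as operators applied to $(d,p)$, the first relation in (28) gives

$$d'\approx J(\mathsf a^*m+\hat q\sigma+\mathsf cp),\qquad m'\approx\beta p-\mathsf c^*d' .$$

In $m'$, the Onsager term $\beta p$ cancels $\mathsf c^*J\mathsf cp$. We are left with

$$\begin{aligned}m'&\approx-\mathsf c^*J\mathsf a^*\,m,\\ \sigma'&\approx\hat q^TJ\mathsf a^*\,m+\mu\,\sigma,\\ d'&\approx J(\mathsf a^*+\mathsf c)\,m+J\hat q\,\sigma-J\mathsf c\,\mathsf a\,d .\end{aligned}$$

Up to the same errors, $\|\mathsf a\|\le1$ and $\|J\mathsf c\|\le\sqrt\chi$. So the growth of $(\|m\|,\|\sigma\|,\|d\|)$ is dominated by a fixed lower triangular matrix, with diagonal $(\sqrt\chi,\mu,\sqrt\chi)$ and other entries at most $2$. In the model, every product of $K$ maps therefore has norm at most

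$$CK^2\rho_0^K+C_K\,\varepsilon(\nu,T)+o(1),\tag{29}$$

where $C$ and $C_K$ do not depend on $\nu$ or $T$.

*Return to the matrix.* Choose $K$ with $CK^2\rho_0^K\le\rho^K/8$. Conditionally on the history, apply Lemma 2 with $\epsilon=\rho^K/8$. The resulting exponent $c$ does not depend on $\nu$ or $T$.

Every $J\in\mathcal J_\nu$ is within $\nu$ in operator norm of a member of $\mathcal J_\nu$ that equals $J_*$ outside at most $\nu N$ places and has entries in $\nu\mathbb Z$ in those places. There are $\exp\big(O(KN\nu\log(1/\nu))\big)$ tuples of $K$ such matrices, and they are determined by the history. For small $\nu$, a union bound shows that w.h.p. all the corresponding products exceed (29) by at most $\rho^K/8$. Passing to arbitrary tuples costs a further $C_K\nu$. Taking $\nu$ small and $T$ large proves the lemma. ∎

### Proof of Theorem 3

Take $K$ and $\nu$ from Lemma 3, and let $\epsilon$ be small. Choose $T$ so large that Lemma 3 applies and that $\Delta_T$, $|\tau_T-\tau|$ and $|\beta_T-\beta|$ are below $\epsilon^2$. All statements below hold on one event of probability tending to one. The constants in $O(\cdot)$ do not depend on $\epsilon$, $T$, $t$ or $N$. Put $u_t=(d_t,p_t)$.

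By Theorem 2 and (5), $e_{T+1}=(1-\beta)z_T+O(\epsilon^2\sqrt M)$. Since $\beta<1$, step $T$ is regular, $b_T=\beta+O(\epsilon^2)$ and $\|u_T\|=O(\epsilon^2\sqrt M)$. We prove by induction on $t\ge T$ that

$$\text{steps }T,\dots,t\text{ are regular}\qquad\text{and}\qquad\sum_{k=T}^t\|u_k\|\le\epsilon\sqrt M.\tag{30}$$

Assume (30). Then $\gamma_t,\gamma_{t+1}=1+O(\epsilon)$, and $\omega_{t+1}-\omega_t=O(\epsilon\|p_t\|)$ by (9). Also $p_t=\Pi p_t+O(\epsilon\|p_t\|)$, because $p_t\perp z_t$. Hence

$$r_{t+1}-r_t=d_t+A^T\Pi p_t+O(\epsilon\|u_t\|).\tag{31}$$

In particular $\|d_{t+1}\|=O(\|u_t\|)$, so $e_{t+2}=(1-\beta)z_{t+1}+O(\epsilon\sqrt M)$. Step $t+1$ is therefore regular, with $b_{t+1}=\beta+O(\epsilon)$. Since $e_{t+1}=(1-b_t)z_{t+1}+b_tp_t$, we get

$$p_{t+1}=P^\perp_{z_{t+1}}e_{t+2}=P^\perp_{z_{t+1}}(b_tp_t-Ad_{t+1})=\Pi(\beta p_t-Ad_{t+1})+O(\epsilon\|u_t\|).\tag{32}$$

Next we linearize the denoiser. By (2), $s_{k+1}=g_\tau(\tilde r_k)$, where

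$$\tilde r_k=r_k+(\tau\sqrt M/\theta-1)(r_k-s_{k+1}),\qquad \tau\sqrt M/\theta-1=O(\epsilon).$$

Thus $d_{t+1}=J_t(\tilde r_{t+1}-\tilde r_t)$, where $J_t$ is the diagonal matrix of secant slopes of $g_\tau$. Where the two arguments coincide, we take the entry of $J_*$. Equation (31) also holds for $\tilde r_{t+1}-\tilde r_t$.

We check that $J_t\in\mathcal J_\nu$. Choose $\lambda>0$, depending on $\nu$ but not on $\epsilon$ or $T$, with the following property: with probability above $1-\nu/4$, the function $g_\tau$ is continuously differentiable within distance $2\lambda$ of $X+\tau Z$, and its derivative varies there by at most $\nu$. By SE, the same holds within distance $\lambda$ of all but $\nu N/2$ entries of $r_*$.

Both $\tilde r_t$ and $\tilde r_{t+1}$ are within $O(\epsilon\sqrt M)$ of $r_*$. So they differ from $r_*$ by more than $\lambda$ in only $O(\epsilon^2M/\lambda^2)$ entries, which is at most $\nu N/2$ for small $\epsilon$. Hence $J_t\in\mathcal J_\nu$.

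Combining this with (31) and (32),

$$u_{t+1}=L(J_t)u_t+O(\epsilon\|u_t\|),$$

and the same holds at all earlier times from $T$ on. For $\epsilon$ small in terms of $K$, Lemma 3 gives $\|u_{k+K}\|\le\rho^K\|u_k\|$ whenever $T\le k\le t+1-K$. Therefore

$$\|u_k\|\le C_K\,\epsilon^2\rho^{\,k-T}\sqrt M\qquad\text{for }T\le k\le t+1.\tag{33}$$

For small $\epsilon$ these bounds sum to less than $\epsilon\sqrt M$, which closes the induction.

So (30) and (33) hold for all times, and $(s_t,z_t)$ converges. The limit satisfies $A^Tz_\infty/\|z_\infty\|\in\partial R(s_\infty)$ and $y-As_\infty=(1-b_\infty)z_\infty$ with $b_\infty<1$, so $s_\infty$ minimizes $F$. The four bounds of the theorem have been obtained with $O(\epsilon)$ in place of $\epsilon$, and rescaling $\epsilon$ completes the proof. ∎
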